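\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,titlesec,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\titleformat{\section}{\large\scshape\bfseries}{\thesection.}{1em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{1em}{}

\title{A short proof of asymptotic normality for targeted semiparametric logistic regression in case-only studies with informative missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the two targeted maximum likelihood estimators of relative vaccine efficacy proposed by van der Laan and Gilbert are asymptotically linear and normal. The error in the fitted coefficient is exactly a weighted average of the error in the fitted log-odds, with weights that do not depend on the data. This identity yields the second-order remainder in closed form, with no analysis of the estimated baseline log-odds and no convergence of the estimated scaling matrix. One argument covers both estimators, including the one that adjusts for missingness informed by post-infection variables, under conditions slightly weaker than the original ones.
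\end{abstract}

\section{Introduction}

Sieve analysis asks whether a vaccine protects better against some strains of a pathogen than against others \citep{GSA}. In a case-only study, the question is addressed through the conditional odds ratio between vaccination and strain among infected individuals. The strain is often missing, and whether it is measured can depend on post-infection variables such as viral load. \citet{VG} model the odds ratio by partially linear logistic regression and construct two targeted maximum likelihood estimators (TMLEs) of its coefficient $\beta$, the second of which adjusts for such variables. Their main result, stated as Theorems 6 and 7, is that both estimators are asymptotically normal at rate $\sqrt n$ when the nuisance functions are estimated by machine learning.

Most of their proof is spent on a second-order remainder. They expand the regression around its estimate, jointly in $\beta$ and the baseline log-odds $h$, and invoke an orthogonality relation from \citet{Readings} at a mixture of true and estimated nuisance functions. A second expansion replaces the estimated weights and scaling matrix by their limits. Separate arguments then supply rates for the estimators of $h$ and $\beta$, and a further lemma reduces the second TMLE to the first.

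We replace these steps with the observation that, for a fixed bounded function $\alpha$ of the observation,
\begin{equation}\label{eq:idea}
\beta_n-\beta=E\big[\alpha\,(\logit\mu_n-\logit\mu)\big]
\end{equation}
whenever the fitted regression $\mu_n$, like the true regression $\mu$, obeys the model. Because vaccination is binary, \eqref{eq:idea} is verified by adding two terms. The function $h$ cancels before any approximation is made, and no estimated matrix appears. The only expansion left is that of the scalar logit function. The complete proof, in Appendix~\ref{app:main}, uses no result of \citet{VG} and no efficiency theory. Besides the central limit theorem, it relies on two textbook properties of Donsker classes, both of which the original proof also uses.

The ingredients have precedents. Identity \eqref{eq:idea} is a variance-weighted form of the partialling-out argument of \citet{Robinson}, which \citet[Proposition 1]{LZZ} and \citet{VD} apply on the link scale. It is also an explicit instance of the weighted Riesz representation of \citet{CNQS} and the Hessian Riesz representation of \citet{autoDML}. The last paper is the closest in method, and its bias expansion is an abstract counterpart of our remainder formula. Its general theory rests on differentiability and curvature conditions for a population risk and on a rate for an estimated representer; the direct calculation below makes that apparatus unnecessary here. We handle missingness with the augmented outcome of \citet{RRZ}, and we pass from the remainder to the limit law in the way that is standard for TMLEs \citep{vdLR}. Among other related work, \citet{AVG} adapt the first TMLE and its limit theorem to test-negative designs. \citet{TRR}, \citet{Tan} and \citet{LZZ} study different, doubly robust estimators in the same regression model with fully observed outcomes. Our contribution is the simplified proof; the estimators and their limit laws are due to \citet{VG}.

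\section{Problem formulation and estimand}

\subsection{Observed data}

Each recorded case contributes $O=(W,A,T,W_T,\Delta,\Delta J)\sim P$. Here $W$ is a vector of baseline covariates, $A\in\{0,1\}$ is vaccination status, $T$ is the infection time, $W_T$ is a vector of post-infection covariates, $J\in\{0,1\}$ is the strain, and $\Delta$ indicates that $J$ was measured. We put $X=(W,T)$ and observe $n$ independent copies of $O$.

\subsection{Notation}

We write $Pg=\int g\,dP$, $P_n$ for the empirical measure, $\|\cdot\|$ for the $L^2(P)$ norm and $|\cdot|$ for the Euclidean norm. Estimated functions are held fixed inside $P$ and $E$. A function shown without arguments is evaluated at the observation, and bounds are understood to hold throughout the sample space, after removal of a fixed null set.

To treat the two TMLEs together, we define an inclusion indicator $U$ and an outcome $Y$ in each of two settings.
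\begin{itemize}
\item \textit{Setting I (missingness informed by $A$ and $X$):} Assume $P(\Delta=1\mid A,X)>0$, and set
\[
U:=\Delta,\qquad Y:=\Delta J.
\]
\item \textit{Setting II (missingness also informed by $W_T$):} Assume $\Pi:=P(\Delta=1\mid A,X,W_T)>0$, let $\bar\mu:=P(J=1\mid\Delta=1,A,X,W_T)$, and set
\[
U:=1,\qquad Y:=\bar\mu+\frac{\Delta}{\Pi}(J-\bar\mu).
\]
\end{itemize}
In both settings, let
\[
\mu(a,x):=E[Y\mid U=1,A=a,X=x],\qquad \pi(x):=P(A=1\mid U=1,X=x).
\]
In the notation of \citet{VG}, the pair $(\mu,\pi)$ is $(\mu_P,\widetilde\pi_P)$ in Setting I. In Setting II we have $E[Y\mid A,X,W_T]=\bar\mu$, so the pair is $(\mu_{adj,P},\pi_P)$.

\subsection{The semiparametric model and relative vaccine efficacy}

We assume that, for a known $\mathbb R^s$-valued function $f$, some $\beta\in\mathbb R^s$ and an unrestricted function $h$,
\begin{equation}\label{eq:model}
\logit\mu(a,x)=a\,f(x)^\top\beta+h(x).
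\end{equation}
The conditional odds ratio is then $OR(x)=\exp\{f(x)^\top\beta\}$. Our $\beta$ is the parameter $\beta(P)$ of \citet{VG} in Setting I and their $\beta_{adj}(P)$ in Setting II. Under their missing-at-random assumptions, $OR$ equals $(1-VE_1)/(1-VE_0)$, where $VE_j$ is the conditional vaccine efficacy against strain $j$. This interpretation plays no part in the proofs.

\section{Targeted estimation and inference}

\subsection{The targeted estimators}

Let $\sigma^2:=\mu(1-\mu)$ and $\sigma_a^2:=\sigma^2(a,\cdot)$, and define
\begin{equation}\label{eq:H}
H(a,\cdot):=a-\frac{\pi\sigma_1^2}{\pi\sigma_1^2+(1-\pi)\sigma_0^2},
\qquad
\omega:=\frac{\pi(1-\pi)\sigma_1^2\sigma_0^2}{\pi\sigma_1^2+(1-\pi)\sigma_0^2}.
\end{equation}
Note that $|H|\le1$ and $0\le\omega\le1/4$. Next, set
\begin{equation}\label{eq:S}
S:=UfH\,(Y-\mu),\qquad M:=P[U\omega ff^\top],\qquad D:=M^{-1}S.
\end{equation}
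Like \citet{VG}, who denote it by $\Lambda_P^{-1}$ or $\Lambda_{adj,P}^{-1}$, we assume throughout that $M$ is invertible. Substituting for $U$ and $Y$ shows that $D$ is their $D_P$ in Setting I and their $D_{adj,P}$ in Setting II.

Each TMLE starts from initial nuisance estimates, with the estimate of $\mu$ obeying \eqref{eq:model}. It repeatedly updates the fitted log-odds by a logistic regression whose covariate is the current estimate of $fH$. In Setting II, the estimate of $\bar\mu$ is updated as well. Let $\beta_n,\pi_n,\mu_n$ and, in Setting II, $\bar\mu_n,\Pi_n$ be the final estimates. Let $Y_n,H_n,\omega_n,S_n$ be obtained by substituting them in the definitions above, so that $Y_n=Y$ in Setting I. We use only two properties of the algorithm:
\begin{align}
\logit\mu_n(1,x)-\logit\mu_n(0,x)&=f(x)^\top\beta_n,\label{eq:T1}\\
P_nS_n&=o_P(n^{-1/2}).\label{eq:T2}
\end{align}
Property \eqref{eq:T1} says that the fit stays in the model. It holds because every estimate of $H$ is $a$ minus a function of $x$. Property \eqref{eq:T2} follows from the stopping rule that defines the TMLE, namely $M_n^{-1}P_nS_n=o_P(n^{-1/2})$, where $M_n$ is the mean of $U\omega_nff^\top$ under the fitted distribution. Indeed, $M_n$ is bounded when $f$ is, so we may multiply the stopping rule by $M_n$.

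\subsection{Limiting distributions}

The nuisance estimators are $\pi_n,\mu_n$ in Setting I and $\pi_n,\mu_n,\bar\mu_n,\Pi_n$ in Setting II. All take values in $[0,1]$.

\begin{condition}\label{c:bounded}
\textit{Bounds:} The function $f$ is bounded. For some $\delta>0$, both $\mu$ and $\mu_n$ lie in $[\delta,1-\delta]$ and, in Setting II, both $\Pi$ and $\Pi_n$ are at least $\delta$.
\end{condition}

\begin{condition}\label{c:donsker}
\textit{Complexity:} Almost surely, the nuisance estimators belong to a fixed, uniformly bounded $P$-Donsker class.
\end{condition}

\begin{condition}\label{c:rates}
\textit{Rates:} Each nuisance estimator is consistent in $L^2(P)$, and
\[
\|\mu_n-\mu\|\,\big(\|\mu_n-\mu\|+\|\pi_n-\pi\|\big)=o_P(n^{-1/2}).
\]
In Setting II, also $\|\Pi_n-\Pi\|\,\|\bar\mu_n-\bar\mu\|=o_P(n^{-1/2})$.
\end{condition}

\begin{theorem}\label{thm:main}
In either setting, suppose that model \eqref{eq:model} and Conditions \ref{c:bounded}--\ref{c:rates} hold. Then every estimator satisfying \eqref{eq:T1} and \eqref{eq:T2}, and in particular the TMLE, obeys
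\[
\beta_n-\beta=P_nD+o_P(n^{-1/2})
\qquad\text{and}\qquad
\sqrt n\,(\beta_n-\beta)\longrightarrow_d N(0,\Sigma),
\]
where $\Sigma:=P[DD^\top]$.
\end{theorem}

The next corollary justifies Wald intervals for the odds ratio.

\begin{corollary}\label{cor:wald}
Under the hypotheses of Theorem \ref{thm:main}, for each $x$,
\[
\sqrt n\,\{f(x)^\top\beta_n-\log OR(x)\}\longrightarrow_d N\big(0,f(x)^\top\Sigma f(x)\big).
\]
With $\widehat M:=P_n[U\omega_nff^\top]$, the matrix $\widehat M^{-1}P_n[S_nS_n^\top]\widehat M^{-1}$ is consistent for $\Sigma$.
\end{corollary}

We do not need to know in advance that $D$ is an influence function, since this too follows from the proof. Call $dP_\varepsilon=(1+\varepsilon g_\varepsilon)\,dP$ a \emph{bounded path with score $g$} if the $g_\varepsilon$ are uniformly bounded and converge pointwise to $g$ as $\varepsilon\to0$.

\begin{corollary}\label{cor:eif}
Suppose that $P$ satisfies \eqref{eq:model} and the bounds on $f,\mu,\Pi$ in Condition \ref{c:bounded}. Along any bounded path in the model with score $g$, the coefficient has derivative $P[Dg]$ at $\varepsilon=0$. In Setting I, each coordinate of $D$ is the score of such a path, so $D$ is the efficient influence function relative to these paths.
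\end{corollary}

Theorem \ref{thm:main} contains Theorem 6 of \citet{VG} as Setting I and their Theorem 7 as Setting II. Their Conditions 1, 2, 5 and 6 give our Condition \ref{c:bounded}; in Setting II, their $\mu_P$ and $\mu_n^*$ stand for the adjusted regressions, as in their appendix. Their Conditions 3 and 7 are our Condition \ref{c:donsker}. Their Conditions 4 and 8 require $\pi_n$, $\mu_n(0,\cdot)$ and $\mu_n(1,\cdot)$ to converge at rate $o_P(n^{-1/4})$, and make the same demands on $\Pi_n$ and $\bar\mu_n$ as we do. They imply our Condition \ref{c:rates} because $\|\mu_n-\mu\|^2\le\sum_a\|\mu_n(a,\cdot)-\mu(a,\cdot)\|^2$. Our conditions are slightly weaker, in that $\Pi$ may equal one and $\pi_n$ may converge more slowly than $n^{-1/4}$ when $\mu_n$ converges faster.

\appendix

\section{Proof of the limit theorem}\label{app:main}

We use the following two facts about Donsker classes.
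\begin{itemize}
\item[(E1)] If $\mathcal G_1,\dots,\mathcal G_k$ are uniformly bounded $P$-Donsker classes and $\Phi:\mathbb R^k\to\mathbb R$ is Lipschitz, then $\{\Phi(g_1,\dots,g_k):g_i\in\mathcal G_i\}$ is $P$-Donsker \citep[Theorem 2.10.6]{vdVW}.
\item[(E2)] If random functions $g_n$ belong to a fixed $P$-Donsker class and $\|g_n-g\|=o_P(1)$ for some $g\in L^2(P)$, then $(P_n-P)(g_n-g)=o_P(n^{-1/2})$ \citep[Lemma 19.24]{vdV}.
\end{itemize}
The letter $C$ denotes finite constants depending only on $P$, $f$ and $\delta$.

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
\textit{Step 1: the coefficient is a fixed average of the log-odds.}
By \eqref{eq:H}, we have $\pi\sigma_1^2H(1,\cdot)=\omega$ and $(1-\pi)\sigma_0^2H(0,\cdot)=-\omega$. Hence, for any function $\eta$ of $(a,x)$,
\[
E[H\sigma^2\eta\mid U=1,X]=\omega(X)\{\eta(1,X)-\eta(0,X)\}.
\]
Take $\eta=\logit\mu_n-\logit\mu$, which is bounded by Condition \ref{c:bounded}. By \eqref{eq:model} and \eqref{eq:T1}, the difference in braces is $f(X)^\top(\beta_n-\beta)$. Multiplying by $Uf$ and integrating gives
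\[
M(\beta_n-\beta)=P\big[UfH\sigma^2(\logit\mu_n-\logit\mu)\big],
\]
which is \eqref{eq:idea} with $\alpha=M^{-1}UfH\sigma^2$. Put $e_n:=\mu_n-\mu$. Since $\logit'(\mu)=1/\sigma^2$ and $\logit''$ is bounded on $[\delta,1-\delta]$, Taylor's theorem turns this identity into
\begin{equation}\label{eq:linear}
M(\beta_n-\beta)=P[UfH(e_n+q_n)],\qquad |q_n|\le Ce_n^2.
\end{equation}
As $|e_n|\le1$, it follows that $|\beta_n-\beta|\le C\|e_n\|\le C$. Lemma \ref{lem:lip} below, which records that $H_n$ and $S_n$ are Lipschitz in the estimates, therefore applies. With Condition \ref{c:rates}, it gives
\begin{equation}\label{eq:lip}
\|H_n-H\|\le C\big(\|e_n\|+\|\pi_n-\pi\|\big),\qquad \|S_n-S\|=o_P(1).
\end{equation}

\textit{Step 2: the remainder.}
By the definition of $\mu$, the residual $U(Y-\mu)$ has mean zero given $(A,X)$. Thus $PS=0$ and $PS_n=P[UfH_n(Y_n-Y-e_n)]$. Adding the latter to \eqref{eq:linear} yields the exact formula
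\begin{equation}\label{eq:remainder}
R_n:=M(\beta_n-\beta)+PS_n=P\Big[Uf\big\{Hq_n+(H-H_n)e_n+H_n(Y_n-Y)\big\}\Big].
\end{equation}
In Setting I, $Y_n-Y=0$. In Setting II,
\[
E[Y_n-Y\mid A,X,W_T]=\bar\mu_n+\frac{\Pi}{\Pi_n}(\bar\mu-\bar\mu_n)-\bar\mu=\frac{(\Pi_n-\Pi)(\bar\mu_n-\bar\mu)}{\Pi_n}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:lip} now give
\begin{equation}\label{eq:bound}
|R_n|\le C\|e_n\|\big(\|e_n\|+\|\pi_n-\pi\|\big)+C\|\Pi_n-\Pi\|\,\|\bar\mu_n-\bar\mu\|,
\end{equation}
with the last term absent in Setting I. By Condition \ref{c:rates}, $R_n=o_P(n^{-1/2})$.

\textit{Step 3: the limit.}
A single bounded function forms a Donsker class, and so does a bounded set of constants, such as the possible values of a coordinate of $\beta_n$. By Condition \ref{c:donsker}, Lemma \ref{lem:lip} and (E1), each coordinate of $S_n$ therefore belongs to a fixed Donsker class. Using \eqref{eq:lip}, (E2), \eqref{eq:T2} and $PS=0$, we obtain
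\[
M(\beta_n-\beta)=(P_n-P)S_n-P_nS_n+R_n=P_nS+o_P(n^{-1/2}).
\]
Multiply by $M^{-1}$. Since $D$ is bounded and has mean zero, the central limit theorem and Slutsky's lemma finish the proof.
\end{proof}

Let $Z:=(A,\Delta,\Delta J,f(X))$. Let $\theta_n$ list $\beta_n$ and the nuisance estimators evaluated at the observation, and let $\theta$ list their true counterparts.

\begin{lemma}\label{lem:lip}
Suppose that \eqref{eq:model}, \eqref{eq:T1} and Condition \ref{c:bounded} hold, and that $|\beta_n|\le C$. There is a fixed bounded Lipschitz map $\Phi$ such that $(H_n,\omega_n,S_n)=\Phi(\theta_n,Z)$ and $(H,\omega,S)=\Phi(\theta,Z)$. Its first coordinate depends on $\theta_n$ only through $(\beta_n,\pi_n,\mu_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Both $(\theta_n,Z)$ and $(\theta,Z)$ range over the compact box given by the assumed bounds. By \eqref{eq:T1}, for $a\in\{0,1\}$,
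\[
\mu_n(a,X)=\expit\big\{\logit\mu_n(A,X)+(a-A)f(X)^\top\beta_n\big\},
\]
and the same formula holds at the truth by \eqref{eq:model}. On the box, the right side is smooth and takes values in $(0,1)$. Hence the denominator in \eqref{eq:H} is positive there, as is $\Pi_n$, and the formulas for $H_n,\omega_n,S_n$ define a smooth map on the box. Such a map is bounded and Lipschitz. Composing it with the projection onto the box extends it to the whole space.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:wald}}]
The first claim is Theorem \ref{thm:main} multiplied by $f(x)^\top$. For the second, let $g_n$ be an entry of $U\omega_nff^\top$ or $S_nS_n^\top$, and let $g$ be its true counterpart. By Lemma \ref{lem:lip}, $g_n$ is a fixed Lipschitz function of $(\theta_n,Z)$. So $\|g_n-g\|=o_P(1)$, and (E1) and (E2) give $P_ng_n=P_ng+o_P(1)=Pg+o_P(1)$. Matrix inversion is continuous at $M$, which proves the claim.
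\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:eif}}]
Use the subscript $\varepsilon$ for quantities computed under $P_\varepsilon$. Along a bounded path, conditional expectations of $[0,1]$-valued variables change by $O(\varepsilon)$ uniformly, and hence so do the nuisance functions. The derivation of \eqref{eq:bound} is deterministic and uses only the model and Condition \ref{c:bounded}. For small $\varepsilon$, it therefore applies with $\varepsilon$ in place of $n$ and $\delta/2$ in place of $\delta$. Since $P_\varepsilon S_\varepsilon=0$, we get
\[
M(\beta_\varepsilon-\beta)=(P_\varepsilon-P)S_\varepsilon+O(\varepsilon^2)=\varepsilon P[S_\varepsilon g_\varepsilon]+O(\varepsilon^2)=\varepsilon P[Sg]+o(\varepsilon),
\]
where the last step uses Lemma \ref{lem:lip} and dominated convergence. This proves the first claim.

In Setting I, fix $c\in\mathbb R^s$ and add $\varepsilon c^\top fH$ to the log-odds of $J$ given $(\Delta=1,A,X)$. Leave unchanged the law of $(\Delta,A,X)$ and the law of $W_T$ given the other observed variables. This is a bounded path in model \eqref{eq:model}, with coefficient $\beta+\varepsilon c$ and score $c^\top S$. Taking $c^\top$ to be a row of $M^{-1}$ gives the corresponding coordinate of $D$.
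\end{proof}

\end{document}
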